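# Water-Filling Noise for Unpredictable Control: Within a Factor O(m) of Optimal for m Outputs at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system can hide its next output by adding a random term to its input. Qu, He, Li and Duan asked which noise with bounded output variances minimizes the probability that an attacker predicts the $m$ outputs to within Euclidean distance $\alpha$. We study this problem when the attacker knows the current state, the input reaches every output direction in one step, and the noise coordinates may be dependent. For all dimensions, variances and accuracies, we prove that the optimal probability lies between $\Pi/(72m)$ and $\Pi$, where $\Pi$ is an explicit reverse water-filling product. A closed-form noise achieves the upper bound, and each bound is attained up to an absolute constant for suitable parameters. For $m\ge3$ equal variances $\sigma^2$, we solve the problem exactly when $m\sigma^2\le2\alpha^2$, and within a factor 3 otherwise. The uniform distribution on a box, previously stated to be optimal for some small $\alpha$, is suboptimal throughout the stated range when $m\ge2$, by a factor exponential in $m$.

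## 1 Introduction

An observer who can anticipate the motion of a vehicle or robot can intercept it. A random input is a natural defence, but its variance must be limited because it degrades control performance. The designer therefore needs the distribution that makes accurate prediction least likely under a variance budget.

### 1.1 Motivations and Challenges

Qu, He, Li and Duan [1] posed this question for linear systems as a min-max problem. Their main analytic result for the probability metric, [1, Theorem 2], states that the uniform distribution on the box $\prod_i[-\sqrt3\sigma_i,\sqrt3\sigma_i]$ is optimal, compared with continuous densities, for some radius $\alpha\le\sqrt3\min_i\sigma_i$. For other radii they restrict attention to radially decreasing densities and solve a linear program. Its size is exponential in the dimension, and its distance from the optimum is not bounded.

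There are two obstacles to a result for all radii. First, once $\alpha$ is comparable to the noise, the peak of the density no longer determines the attacker's success, and good noises can be singular. Second, a lower bound must hold for every law with the given second moments. It cannot rely on independence or on concentration of measure.

### 1.2 Key Idea and Contributions

We certify lower bounds with randomized attackers. For general variances, the attacker uses a Gaussian guess multiplied by a random scalar. A rotation of $\mathbb R^{2m}$ then reduces the success probability to the length of the part of a line that lies in a spherical shell. For equal variances, the attacker guesses on spheres. Under the model of Section 2, we obtain the following.

- **All parameters (Theorem 1).** An explicit noise is within a factor $72m$ of optimal, although the optimal probability may be exponentially small in $m$. A second form of the bound has no dependence on dimension. The factor $m$ has the correct order.
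- **An exact solution (Theorem 2).** For $m\ge3$ equal variances with $m\sigma^2\le2\alpha^2$, an optimal noise is uniform on a sphere, possibly with an atom at the centre.
- **A constant factor (Theorem 3).** For $m\ge3$ equal variances and all remaining radii, the better of a sphere and a ball is within a factor 3 of optimal.
- **Whole trajectories (Corollary 1).** The same method gives the trade-off between excess unconstrained LQR cost and advance prediction of a trajectory, up to a factor linear in the trajectory's dimension.

### 1.3 Related Works

#### 1.3.1 Unpredictability and noise design

The problem originates in [2] for mobile agents and was extended to linear systems in [1]. The multi-period design in [3] uses independent uniform perturbations. For the different criterion of maximal leakage, uniform noise is optimal in one dimension [4].

#### 1.3.2 Concentration functions and rate distortion

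The attacker's best success probability is Lévy's concentration function. For $m=1$, its sharp lower bound in terms of the variance is due to Lévy [5] and was generalized by Foley, Hill and Spruill [6]. Theorem 2 is a counterpart for Euclidean balls in dimension $m\ge3$, over part of the range of radii.

Proposition 1 combines two known devices. One is smoothing by a uniform variable [7, 8]. The other is the extremal property of ellipsoids for the peak of a density [9, 10].

Reverse water-filling and the shape of our attacker's covariance come from Gaussian rate-distortion theory [11]. Gaussian codebooks for non-Gaussian sources are studied in [12], and lower bounds on distortion-ball probabilities for specified sources in [13, 14]. Dumer, Pinsker and Prelov [15] found a related product formula in the asymptotics of coverings of ellipsoids. I know of no earlier bound within a polynomial factor that holds for every law, variance profile and radius.

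### 1.4 Organization

Section 2 states the problem and Section 3 gives the results. Section 4 treats LQR, Section 5 evaluates examples, and Section 6 concludes. The main proofs are in the appendices.

## 2 Preliminaries and Problem Formulation

### 2.1 Control and Prediction Models

Consider
$$x(k+1)=Ax(k)+B\big(u(k)+u_e(k)\big),\qquad y(k)=Cx(k)\in\mathbb R^m,$$
where $u$ is the nominal input and $u_e(k)$ is random and independent of the past. Put $\theta=CBu_e(k)$. We assume that $CB$ has full row rank, so $\theta$ can be given any law.

An attacker who knows $x(k)$ and guesses the input $\hat u(k)$ has one-step error $\theta-CB(\hat u(k)-u(k))$. The largest possible probability of an error at most $\alpha$ is therefore
$$\mathcal L(\theta,\alpha)=\sup_{y\in\mathbb R^m}\mathbb P(\|\theta-y\|\le\alpha),$$
where $\|\cdot\|$ is the Euclidean norm. For every random $Y$ independent of $\theta$,
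$$\mathbb P(\|\theta-Y\|\le\alpha)\le\mathcal L(\theta,\alpha).\tag{1}$$
In particular, our upper bounds also hold when the attacker has a state-estimation error independent of $\theta$.

### 2.2 Problem of Interest

Fix $\sigma_1,\dots,\sigma_m>0$. Call $\theta$ *admissible* if $\mathbb E\theta=0$ and $\mathbb E\theta_i^2\le\sigma_i^2$ for all $i$. We study
$$q^*(\alpha)=\inf\{\mathcal L(\theta,\alpha):\theta\text{ admissible}\}.\tag{2}$$

This is the value of problem $\mathrm P_2^0$ of [1]. That problem asks for a symmetric density whose covariance lies entrywise between $\underline\Sigma$ and $\overline\Sigma$, where $\underline\Sigma_{ij}\le0\le\overline\Sigma_{ij}$ and $\overline\Sigma_{ii}=\sigma_i^2$. These extra requirements do not change the infimum:

- Multiplying the coordinates by independent random signs gives symmetry and a diagonal covariance. It cannot increase $\mathcal L$.
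- If $g$ is an independent standard Gaussian vector, then $\sqrt{1-t}\,\theta+\sqrt t\,\mathrm{diag}(\sigma_i)g$ has a smooth density. Its value is at most $\mathcal L(\theta,\alpha/\sqrt{1-t})$, which tends to $\mathcal L(\theta,\alpha)$ as $t\downarrow0$ by right continuity.

In [1], independent input components are used to derive the covariance bounds, but independence is not a constraint of $\mathrm P_2^0$ or of its numerical solution. We do not impose it.

Throughout, $\omega_n$ is the volume of the unit ball of $\mathbb R^n$, and $U$ is uniform on the unit sphere of $\mathbb R^m$. Each coordinate of a uniform point in the unit ball of $\mathbb R^n$ has variance $1/(n+2)$.

## 3 Unpredictable Control Method

### 3.1 Near-Optimal Distribution for Arbitrary Variances

If $\alpha^2<\sum_i\sigma_i^2$, define the water level $\lambda>0$ by
$$\sum_{i=1}^m\min(\lambda,\sigma_i^2)=\alpha^2.\tag{3}$$
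Otherwise put $\lambda=\max_i\sigma_i^2$. Let
$$I=\{i:\sigma_i^2>\lambda\},\qquad n=|I|,\qquad \Pi(\alpha)=\prod_{i\in I}\frac{\sqrt\lambda}{\sigma_i}.$$
Thus $-\log\Pi(\alpha)$ is the rate-distortion function of $\mathcal N(0,\mathrm{diag}(\sigma_i^2))$ at total squared error $\alpha^2$.

**Definition 1** (Water-filling noise). The vector $(\theta^\circ_i)_{i\in I}$ is uniform in the ellipsoid $\sum_{i\in I}z_i^2/\sigma_i^2\le n+2$. For $i\notin I$, $\theta_i^\circ=\pm\sigma_i$, with fair signs independent of each other and of that vector.

This noise is admissible.

**Theorem 1.** *Let $m\ge1$ and $\sigma_1,\dots,\sigma_m,\alpha>0$. Then*
$$\frac{\Pi(\alpha)}{72m}\le q^*(\alpha)\le\mathcal L(\theta^\circ,\alpha)\le\Pi(\alpha).\tag{4}$$
*For every $\delta\in(0,1)$,*
$$q^*\!\left(\frac{\alpha}{1-\delta}\right)\ge\frac{\delta}{18}\,\Pi(\alpha).\tag{5}$$
*Moreover, for every $m\ge2$ there are variances and a radius for which $q^*(\alpha)\le16\,\Pi(\alpha)/m$.*

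*Proof.* See Appendix A. ∎

**Remark 1.** Taking $\delta=1/2$ gives $q^*(\alpha)\le\Pi(\alpha)\le36\,q^*(2\alpha)$ in every dimension.

For small radii the gap closes. Let $\theta^E$ be uniform in the ellipsoid $\sum_{i=1}^m z_i^2/\sigma_i^2\le m+2$. It coincides with $\theta^\circ$ when $\alpha^2<m\min_i\sigma_i^2$.

**Proposition 1.** *For all $\alpha>0$,*
$$\prod_{i=1}^m\frac{\alpha}{\sqrt{(m+2)\sigma_i^2+\alpha^2}}\le q^*(\alpha)\le\mathcal L(\theta^E,\alpha)\le\prod_{i=1}^m\frac{\alpha}{\sqrt{m+2}\,\sigma_i}.\tag{6}$$
*The ratio of the outer terms is at most $\exp\big(\frac{\alpha^2}{2(m+2)}\sum_i\sigma_i^{-2}\big)$.*

*Proof.* The upper bound is a ratio of volumes. For the lower bound, let $X=\theta+Z$, with $Z$ independent and uniform in the ball of radius $\alpha$. The density of $X$ is at most $\mathcal L(\theta,\alpha)/(\omega_m\alpha^m)$. With $a_i^2=(m+2)\sigma_i^2+\alpha^2$ we have $\mathbb EX_i^2\le a_i^2/(m+2)$. Hence
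$$\frac2{m+2}\le\mathbb E\Big(1-\sum_i\frac{X_i^2}{a_i^2}\Big)_+\le\frac{\mathcal L(\theta,\alpha)}{\omega_m\alpha^m}\cdot\frac{2\omega_m}{m+2}\prod_ia_i .$$
The last claim follows from $1+t\le e^t$. ∎

As $\alpha\to0$, (6) gives $q^*/\Pi\to(m/(m+2))^{m/2}\ge1/e$. Together with the last claim of Theorem 1, this shows that both ends of (4) are attained up to absolute constants.

**Remark 2.** For $\alpha\le\sqrt3\min_i\sigma_i$, the box contains a ball of radius $\alpha$. Its value is then the right side of (6) multiplied by
$$\Gamma_m=\omega_m\Big(\frac{m+2}{12}\Big)^{m/2}.$$
Here $\Gamma_1=1$, $\Gamma_2=\pi/3$, and
$$\frac{\Gamma_{m+2}}{\Gamma_m}=\frac\pi6\Big(1+\frac2{m+2}\Big)^{(m+2)/2}\ge\frac\pi3 .$$
The ratio tends to $\pi e/6$. So for $m\ge2$ the box solves $\mathrm P_2^0$ at no radius in this range, and it loses a factor exponential in $m$. This corrects [1, Theorem 2].

### 3.2 Optimal Distribution for Equal Variances

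Let $m\ge3$, $\sigma_i=\sigma$ for all $i$, and $V=m\sigma^2/\alpha^2$. Define
$$F(s)=\mathbb P(U_1\ge s)\quad(s\in\mathbb R),\qquad\psi(v)=F\big(\sqrt{1-1/v}\big)\quad(v\ge1).$$
Appendix B shows that $\psi(v)-v\psi'(v)=1$ has a unique root $v_m$, and that $1<v_m<2$. Put $\kappa_m=(1-\psi(v_m))/v_m$.

**Theorem 2.** *For $m\ge3$ equal variances and $0<V\le2$,*
$$q^*(\alpha)=\begin{cases}1-\kappa_mV,&0<V\le v_m,\\ \psi(V),&v_m\le V\le2.\end{cases}$$
*In the first case, an optimal noise equals $\alpha\sqrt{v_m}\,U$ with probability $V/v_m$ and $0$ otherwise. In the second case, $\sqrt m\,\sigma U$ is optimal. For $V>2$, the noise $\sqrt m\,\sigma U$ is not optimal.*

*Proof.* See Appendix B. ∎

For $m=3$ we have $F(s)=(1-s)/2$ on $[-1,1]$, so $v_3=9/8$ and
$$q^*=1-\tfrac{16}{27}V\quad\big(V\le\tfrac98\big),\qquad q^*=\tfrac12\Big(1-\sqrt{1-1/V}\Big)\quad\big(\tfrac98\le V\le2\big).$$

**Remark 3.** If the origin is a best guess against $\theta$, Chebyshev's inequality gives $\mathcal L(\theta,\alpha)\ge1-V>1-\kappa_mV$. So for $V\le v_m$ no optimal noise has its centre as a best guess. The reduction to a centred guess in [1, Theorem 3] therefore loses optimality.

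For the remaining radii, put
$$K=\frac{m-1}{2V},\qquad\epsilon(K)=\sum_{j=1,3,5,\dots}\big(1+(j+2)K\big)e^{-jK}=\frac{1+2K+K\coth K}{2\sinh K}.$$

**Theorem 3.** *For $m\ge3$ equal variances and $V>2$, we have $\mathcal L(\theta^E,\alpha)\le e^Kq^*(\alpha)$. If also $K\ge1$, then*
$$\mathcal L(\sqrt m\,\sigma U,\alpha)=\psi(V)\le\big(1+\epsilon(K)\big)\,q^*(\alpha).$$
*In particular, one of these two noises is within a factor 3 of optimal.*

*Proof.* See Appendix C. ∎

**Remark 4.** Since $K=\frac{m-1}{2m}\,\alpha^2/\sigma^2$, the ball is asymptotically optimal as $\alpha/\sigma\to0$, uniformly in $m$. Within the range $V>2$, the sphere is asymptotically optimal as $\alpha/\sigma\to\infty$.

### 3.3 Calculation of Extra Inputs

The noise of Theorem 1 requires no discretization.

**Algorithm 1.**

1. Sort the variances in decreasing order and find $\lambda$ and $n$.
2. Draw a standard Gaussian $g\in\mathbb R^{n+2}$. Set $\theta_i=\sqrt{n+2}\,\sigma_ig_i/\|g\|$ for $i\le n$.
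3. Set $\theta_i=\pm\sigma_i$ with independent fair signs for $i>n$.
4. Return $u_e=(CB)^\dagger\theta$.

Step 2 is valid because $n$ coordinates of a uniform point on the sphere of $\mathbb R^{n+2}$ are uniform in the unit ball. After sorting, each sample of $\theta$ takes $O(m)$ operations.

## 4 Combination with LQR over a Horizon

Consider unconstrained LQR over $T$ steps, with positive semidefinite state weights, input weights $R_k\succ0$ and Riccati matrices $P_k$. Add to the optimal feedback a random sequence $u_e(0),\dots,u_e(T-1)$, which may be dependent across time. By the usual completion of squares, the excess cost is $\|\zeta\|^2$, where $\zeta$ stacks the vectors
$$(R_k+B^{\mathsf T}P_{k+1}B)^{1/2}u_e(k).$$

The trajectory $(y(1),\dots,y(T))$ differs from the nominal one by $\mathcal G\zeta$ for a fixed matrix $\mathcal G$. Assume $\mathcal G\ne0$, and let $s_1,\dots,s_N$ be its nonzero singular values, so $N\le mT$. No rank condition on $CB$ is needed here.

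The attacker knows the model, the feedback and $x(0)$. At time $0$ it predicts the whole trajectory, and it succeeds if the Euclidean error is at most $\alpha$.

**Corollary 1.** *Let $p^*$ be the infimum of the attacker's best success probability over all perturbations with expected excess cost at most $J>0$. Then*
$$\frac{\Pi_T}{72N}\le p^*\le\Pi_T,\qquad\Pi_T=\prod_{i=1}^N\min\Big(1,\frac{\alpha}{\sqrt J\,s_i}\Big).$$

*Proof.* Projecting a guess onto the range of $\mathcal G$ cannot increase its error. In singular coordinates the deviation is thus a vector $\theta\in\mathbb R^N$ with $\sum_i\mathbb E\theta_i^2/s_i^2\le J$. For $d_i=\min(1,\alpha^2/(Js_i^2))$ we have $\sum_id_i\mathbb E\theta_i^2\le\alpha^2$, so (8) in Appendix A gives the lower bound.

For the upper bound, take $\zeta$ uniform in the ball of radius $\sqrt J$ in the span of the right singular vectors with $d_i<1$, and compare volumes. ∎

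## 5 Numerical Results

The values below come from the formulas of Section 3. The planar parameters are those of the double-integrator example in [1].

| $m$ | $\sigma^2$ | $\alpha$ | Box | Our noise | Lower bound on $q^*$ |
|---|---|---|---|---|---|
| 2 | 1/8 | 0.1 | 0.0209 | 0.0200 | 0.0196 |
| 2 | 1/8 | 0.2 | 0.0838 | 0.0800 | 0.0740 |
| 3 | 1 | $\sqrt{3/2}$ | 0.185 | 0.146 | 0.146 (exact optimum) |
| 3 | 1 | $\sqrt3$ | 0.524 | 0.407 | 0.407 (exact optimum) |

For the first two rows, [1, Table 1] reports the numerically optimized values $0.0168$ and $0.0672$. These lie below the lower bound in (6), so no admissible noise attains them.

In high dimension, Theorem 3 is much stronger than its worst-case factor. For $m=101$ and $V=5$, the sphere is within $0.15\%$ of optimal.

## 6 Conclusion

Reverse water-filling determines the value of problem (2) to within a factor $72m$ for all variances and radii, and it yields a noise that is easy to sample. For equal variances in dimension $m\ge3$, we found the exact optimum when $m\sigma^2\le2\alpha^2$ and a factor-3 solution otherwise. We have not determined the exact optimum in the other multidimensional cases. Prediction of a trajectory by an attacker who revises its guess as outputs arrive is also left open.

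## Appendix A. Proof of Theorem 1

### A.1 Lower bounds

**Lemma 1.** *Let $D=\mathrm{diag}(d_1,\dots,d_m)$ with $0<d_i\le1$. Every square-integrable random vector $\theta\in\mathbb R^m$ satisfies*
$$\mathcal L(\theta,\alpha)\ge\frac{\sqrt{\det D}}{18}\left(1-\frac{\sqrt{\mathbb E\,\theta^{\mathsf T}D\theta}}{\alpha}\right).$$

*Proof.* By scaling take $\alpha=1$. By continuity in $D$, assume that all $d_i<1$. Put $H=\mathrm{diag}(\sqrt{d_i})$ and $S=\mathrm{diag}(\sqrt{1-d_i})$. These matrices commute, and $H^2+S^2$ is the identity.

Let $g$ be standard Gaussian in $\mathbb R^m$ and $\xi$ uniform on $[-4,4]$, independent of each other and of $\theta$. Define
$$W=\frac{\xi g}{\sqrt{\operatorname{tr}S^2}},\qquad Y=H^{-1}SW.$$
The law of $W$ is a mixture of centred isotropic Gaussians. Its density $f$ is therefore a nonincreasing function of the norm.

*Step 1: rotation.* Fix $x$ such that $z=Hx$ has $\|z\|<1$. In the integral
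$$\mathbb P(\|x-Y\|\le1)=\int f(u)\,\mathbf 1\{\|x-H^{-1}Su\|\le1\}\,du,$$
substitute $u=Sz+Hw$. The Jacobian is $\det H$, and the error becomes
$$e=x-H^{-1}Su=Hz-Sw.$$
Expanding the squares gives $\|u\|^2+\|e\|^2=\|z\|^2+\|w\|^2$. Hence $\|e\|\ge\|z\|$ implies $\|u\|\le\|w\|$, and so $f(u)\ge f(w)$. Restricting the integral to this region yields
$$\mathbb P(\|x-Y\|\le1)\ge\det H\cdot\mathbb P\big(\|z\|\le\|Hz-SW\|\le1\big).\tag{7}$$

*Step 2: crossing the shell.* Condition on $g$ and put $\gamma=\|Sg\|/\sqrt{\operatorname{tr}S^2}$. Choose $\eta=\pm Sg/\|Sg\|$ so that $\langle Hz,\eta\rangle\ge0$. Then $Hz-SW$ has the law of $Hz+t\eta$, with $t$ uniform on $[-4\gamma,4\gamma]$.

The function $t\mapsto\|Hz+t\eta\|$ is 1-Lipschitz. It is at most $\|z\|$ at $t=0$ and at least $1$ at $t=1$. So it takes values in $[\|z\|,1]$ on a subset of $[0,1]$ of length at least $1-\|z\|$. The probability on the right of (7) is thus at least
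$$\frac{1-\|z\|}{8}\;\mathbb E\big[\gamma^{-1}\mathbf 1\{\gamma\ge1/4\}\big].$$

*Step 3: the constant.* Write $\gamma^2=\sum_ip_ig_i^2$, where $p_i\ge0$ and $\sum_ip_i=1$. Then $\mathbb E\gamma^2=1$ and
$$\mathbb Ee^{-15\gamma^2/2}=\prod_i(1+15p_i)^{-1/2}\le\tfrac14.$$
Markov's inequality gives $\mathbb P(\gamma<1/4)\le e^{15/32}/4<0.4$. By Hölder's inequality,
$$0.6\le\mathbb P(\gamma\ge1/4)\le\big(\mathbb E[\gamma^{-1}\mathbf 1\{\gamma\ge1/4\}]\big)^{2/3}(\mathbb E\gamma^2)^{1/3}.$$
Since $0.6^{3/2}/8>1/18$, we obtain
$$\mathbb P(\|x-Y\|\le1)\ge\frac{\det H}{18}\,(1-\|Hx\|).$$
This also holds trivially when $\|Hx\|\ge1$. Average over $x=\theta$, and use (1) and $\mathbb E\|H\theta\|\le(\mathbb E\,\theta^{\mathsf T}D\theta)^{1/2}$. ∎

Suppose $\mathbb E\,\theta^{\mathsf T}D\theta\le\alpha^2$. Apply Lemma 1 to $t^2D$ with $t=m/(m+1)$. Since $(1+1/m)^{m+1}\le4$,
$$\mathcal L(\theta,\alpha)\ge\frac{t^m(1-t)}{18}\sqrt{\det D}\ge\frac{\sqrt{\det D}}{72m}.\tag{8}$$

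Now take $d_i=\min(1,\lambda/\sigma_i^2)$. Then $\sqrt{\det D}=\Pi(\alpha)$, and every admissible $\theta$ satisfies
$$\mathbb E\,\theta^{\mathsf T}D\theta\le\sum_i\min(\lambda,\sigma_i^2)\le\alpha^2.$$
So (8) gives the lower bound in (4). Lemma 1 with the same $D$ and radius $\alpha/(1-\delta)$ gives (5).

### A.2 Upper bound

**Lemma 2.** *Let $n\ge1$ and $a,l>0$. Suppose $X\in\mathbb R^n$ has a density bounded by $M$ on the ball of radius $a$ about $y'$. Let $\varepsilon_i$ be finitely many fair signs, independent of each other and of $X$, and let $b_i^2\le l$. Then for all reals $y_i$,*
$$\mathbb P\Big(\|X-y'\|^2+\sum_i(b_i\varepsilon_i-y_i)^2\le a^2\Big)\le M\omega_n(nl)^{n/2}\exp\frac{a^2-nl-\sum_ib_i^2}{2l}.$$

*Proof.* Conditioning on the signs bounds the probability by
$$M\omega_n\,\mathbb E\Big(a^2-\sum_i(b_i\varepsilon_i-y_i)^2\Big)_+^{n/2}.$$
From $s\le e^{s-1}$ we get $t_+^{n/2}\le(nl)^{n/2}e^{(t-nl)/(2l)}$. The resulting expectation factorizes. Using $\cosh s\le e^{s^2/2}$ and $b_i^2\le l$, each factor satisfies
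$$\mathbb Ee^{-(b_i\varepsilon_i-y_i)^2/(2l)}=e^{-(b_i^2+y_i^2)/(2l)}\cosh(b_iy_i/l)\le e^{-b_i^2/(2l)}.\qquad∎$$

If $n=0$, then $\Pi=1$ and the upper bound in (4) is trivial. Otherwise apply Lemma 2 to $\theta^\circ$ with $a=\alpha$, $l=\lambda$, $b_i=\sigma_i$ for $i\notin I$, and
$$M^{-1}=\omega_n(n+2)^{n/2}\prod_{i\in I}\sigma_i.$$
The exponent vanishes by (3). Hence $\mathcal L(\theta^\circ,\alpha)\le(n/(n+2))^{n/2}\,\Pi(\alpha)\le\Pi(\alpha)$.

### A.3 The factor $m$ is needed

Let $n=\lfloor m/2\rfloor$ and $n'=m-n\ge n$. Take $\sigma_i=\tau>1$ for $i\le n$, $\sigma_i^2=1/2$ for $i>n$, and $\alpha^2=n+n'/2$. Then $\lambda=1$ and $\Pi=\tau^{-n}$.

We randomize the water level. For $l\in[3/4,5/4]$, define $b(l)>0$ by
$$b(l)^2=\frac12+\frac n{n'}(1-l).$$
Then $1/4\le b(l)^2\le3/4\le l$ and $nl+n'b(l)^2=\alpha^2$.

Take independently $\Lambda$ uniform on $[3/4,5/4]$, $U'$ uniform on the unit sphere of $\mathbb R^n$, and $\varepsilon$ uniform on $\{\pm1\}^{n'}$. Set
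$$X=\tau\sqrt{n\Lambda}\,U',\qquad\theta=\big(X,\ b(\Lambda)\varepsilon\big).$$
This noise is admissible because $\mathbb E\Lambda=1$. At a point of norm $\tau\sqrt{nl}$ in its support, $X$ has density
$$\frac{4l}{n\,\omega_n\tau^n(nl)^{n/2}}\le\frac{5}{n\,\omega_n\tau^n(nl)^{n/2}}.\tag{9}$$

Let $\tau\to\infty$ with $m$ fixed. Consider a guess $y=(y',y'')$ with positive success probability. Choose a point of the support of $X$ within distance $\alpha$ of $y'$, and write its norm as $\tau\sqrt{nl}$. Whenever $\|X-y'\|\le\alpha+1$,
$$|\sqrt\Lambda-\sqrt l|\le\frac{2\alpha+1}{\tau\sqrt n}.$$
This has two consequences, with errors uniform in $y$:

- On the ball of radius $\alpha+1$ about $y'$, the density of $X$ is at most $1+o(1)$ times the right side of (9).
- The event $\|\theta-y\|\le\alpha$ implies $\|(X,b(l)\varepsilon)-y\|\le\alpha+o(1)$.

Lemma 2 with $a=\alpha+o(1)$ and $b_i=b(l)$ now gives $\mathcal L(\theta,\alpha)\le(5+o(1))\,\Pi/n$. Since $n\ge m/3$, this is at most $16\,\Pi/m$ for large $\tau$. ∎

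## Appendix B. Proof of Theorem 2

Scale so that $\alpha=1$. Every admissible $\theta$ then has $\mathbb E\|\theta\|^2\le V$. On $(-1,1)$ we have $-F'(s)=c_m(1-s^2)^{(m-3)/2}$ for a constant $c_m>0$. As $m\ge3$, $F$ is convex on $[0,\infty)$.

**Spheres.** For $\|x\|^2=v>0$ and $\rho>0$, put
$$h_\rho(v)=\mathbb P(\|x-\rho U\|\le1)=F\Big(\frac{v+\rho^2-1}{2\rho\sqrt v}\Big).\tag{10}$$
For $\rho\le1$ the same probability at $x=0$ is $h_\rho(0)=1$. By symmetry, (10) also equals $\mathbb P(\|\sqrt v\,U-y\|\le1)$ when $\|y\|=\rho$.

For $v>1$, the argument of $F$ is at least $\sqrt{1-1/v}$, with equality exactly at $\rho=\sqrt{v-1}$. Hence
$$h_\rho(v)\le h_{\sqrt{v-1}}(v)=\psi(v)=\mathcal L(\sqrt v\,U,1)\qquad(v>1).\tag{11}$$

**The root $v_m$.** The function $\sqrt{1-1/v}$ is strictly concave, and $F$ is convex and strictly decreasing on $[0,1)$. So $\psi$ is strictly convex and decreasing, with $\psi(1)=1/2$ and $\psi'(1+)=-\infty$.

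The intercept $\psi(v)-v\psi'(v)$ of its tangent therefore decreases strictly from $+\infty$. Convexity gives $-\psi'(2)\le\psi(1)-\psi(2)$, so the intercept at $v=2$ is at most $1-\psi(2)<1$. This proves that $v_m$ exists, is unique, and lies in $(1,2)$. The tangent at $v_m$ is the line $1-\kappa_mv$.

**Upper bounds.** The stated noises are admissible. By (11), the sphere has value $\psi(V)$. The mixture has value at most
$$1-\frac V{v_m}+\frac V{v_m}\psi(v_m)=1-\kappa_mV.$$

**Lower bounds.** Fix $v_0\in[v_m,2)$. Put $\rho=\sqrt{v_0-1}<1$ and $h=h_\rho$, and let $\ell$ be the tangent line to $\psi$ at $v_0$. By (11), $\ell$ is also tangent to $h$ at $v_0$. We claim that
$$h(v)\ge\ell(v)\quad\text{for all }v\ge0.\tag{12}$$

The function $h$ is continuous. It equals $1$ on $[0,(1-\rho)^2]$ and $0$ on $[(1+\rho)^2,\infty)$. Between these intervals, the argument $s$ of $F$ in (10) increases from $-1$ to $1$. With $\Delta=\sqrt{1-\rho^2+\rho^2s^2}$, we have $\sqrt v=\rho s+\Delta$ and $dv/ds=2\rho v/\Delta$. Therefore
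$$-h'(v)=c_m(1-s^2)^{(m-3)/2}\frac{\Delta}{2\rho v},$$
$$\frac{d}{ds}\log\big(-h'(v)\big)=-\frac{(m-3)s}{1-s^2}+\frac{\rho^2s}{\Delta^2}-\frac{2\rho}{\Delta}.$$
For $s\ge0$ this derivative is negative, since $\rho s\le\Delta$. For $s=-t<0$ it equals
$$t\left[\frac{m-3}{1-t^2}-\frac{\rho^2}{\Delta^2}-\frac{2\rho}{t\Delta}\right],$$
and the bracket increases with $t$. So, as $s$ increases, the derivative changes sign at most once, from positive to negative, and only at a negative $s$.

It follows that $h$ is concave on $[0,\bar v]$ and convex on $[\bar v,\infty)$ for some $\bar v\le1-\rho^2<v_0$. Convexity gives (12) on $[\bar v,\infty)$. Also $h(0)=1\ge\ell(0)$, because $v_0\ge v_m$. Concavity then gives (12) on $[0,\bar v]$.

Since $\ell$ is decreasing, (1) with $Y=\rho U$ yields
$$\mathcal L(\theta,1)\ge\mathbb E\,h(\|\theta\|^2)\ge\ell(V).$$
Take $v_0=v_m$ if $V\le v_m$, and $v_0=V$ if $v_m\le V<2$. For $V=2$, let $v_0\uparrow2$. These lower bounds match the upper bounds.

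**The case $V>2$.** Move a mass $p>0$ from $\sqrt V\,U$ to the origin. The noise remains admissible. Guesses with $\|y\|>1$ succeed with probability at most $(1-p)\psi(V)$.

By (10), $h_\rho(V)$ is nondecreasing in $\rho$ on $(0,\sqrt{V-1}]$. So guesses with $\|y\|\le1$ succeed with probability at most $p+h_1(V)$. Since $\sqrt{V-1}>1$, we have $h_1(V)<\psi(V)$. For small $p$, both bounds are below $\psi(V)$. ∎

## Appendix C. Proof of Theorem 3

Again let $\alpha=1$. The exponent in Proposition 1 equals
$$\frac{m^2}{2(m+2)V}=\frac{m^2}{(m+2)(m-1)}K\le K,$$
which proves the first claim. Now assume $K\ge1$.

**A power bound.** For $0<r\le1$, let
$$\Psi(r)=F(\sqrt{1-r})=\frac{c_m}2\int_0^ru^{(m-3)/2}(1-u)^{-1/2}\,du.$$
Expanding $(1-u)^{-1/2}$ writes $\Psi$ as a positive combination of powers of $r$ with exponents at least $(m-1)/2$. Thus $\log\Psi$ is convex in $\log r$, and its slope $\beta$ at $r=1/V$ is at least $(m-1)/2$. Hence
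$$\Psi(r)\ge\psi(V)\,(Vr)^\beta\qquad(0<r\le1).\tag{13}$$

Put $k=\beta/V\ge K\ge1$ and
$$\ell(v)=\psi(V)\big(1-k(v-V)\big).$$
We will bound $\ell(\|x\|^2)$ by a weighted sum of success probabilities.

**The region $v\ge V-1$.** Let $\rho=\sqrt{V-1}$ and $v=V+t$ with $t\ge-1$. We show that $h_\rho(v)\ge\ell(v)$. For $t\ge1$ this holds because $\ell(v)\le0$.

For $-1\le t<1$, the argument $s$ in (10) lies in $(0,1)$ and satisfies
$$V(1-s^2)=G(t):=\frac{1-t^2/(4(V-1))}{1+t/V}.$$
Let $\phi(t)=V\log G(t)-\log(1-t)$. Then $\phi(0)=0$ and
$$\phi'(t)=t\cdot\frac{2V^2-4+2V(V-1)t+(V-1)t^2}{\big(4(V-1)-t^2\big)(V+t)(1-t)}.$$
The denominator is positive, and the numerator is at least $2V-4>0$. So $\phi\ge0$, which means $G(t)^V\ge1-t$. By (13) and Bernoulli's inequality,
$$h_\rho(v)=\Psi(1-s^2)\ge\psi(V)G(t)^\beta\ge\psi(V)(1-t)^k\ge\ell(v).$$

**The region $v\le V-1$.** For each odd positive integer $j<V$, put $w=V-j$ and $Y_j=\sqrt{(w-1)_+}\,U$. We claim that
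$$\mathbb P(\|x-Y_j\|\le1)\ge\psi(V)e^{kj}\quad\text{whenever }w-2\le\|x\|^2\le w.\tag{14}$$

Suppose $w>1$. The argument of $F$ in (10) is $(v+w-2)/(2\sqrt{v(w-1)})$, which is nondecreasing for positive $v\ge w-2$. The probability is therefore at least $\psi(w)$. This includes $x=0$, which requires $w\le2$ and gives probability $1$. By (13),
$$\psi(w)\ge\psi(V)(1-j/V)^{-\beta}\ge\psi(V)e^{kj}.$$

Suppose $w\le1$. The probability is then $1$. Since $V>2$, we must have $j\ge3$, and so $V>3$. Thus (13) gives
$$1\ge\Psi(1)\ge\psi(V)V^\beta\ge\psi(V)e^\beta\ge\psi(V)e^{kj}.$$
This proves (14).

**Combining the guesses.** The intervals $[V-j-2,V-j]$ cover $[0,V-1]$. On the interval with index $j$ we have $\ell\le\psi(V)(1+(j+2)k)$. With $a_j=(1+(j+2)k)e^{-kj}$, it follows that for every $x$,
$$\mathbb P(\|x-\rho U\|\le1)+\sum_{j<V,\ j\text{ odd}}a_j\,\mathbb P(\|x-Y_j\|\le1)\ge\ell(\|x\|^2).$$
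Average over an admissible $\theta$ and apply (1) to each term. This gives
$$\big(1+\epsilon(k)\big)\,\mathcal L(\theta,1)\ge\ell(V)=\psi(V).$$

Each term of the series defining $\epsilon$ decreases on $[1,\infty)$. Hence $\epsilon(k)\le\epsilon(K)\le\epsilon(1)<1.84$. This proves the bound for the sphere, with a factor below 3. If $K<1$, the ball has factor $e^K<3$. ∎
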